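\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{thmtools,thm-restate}
\usepackage{fullpage,float}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue,hypertexnames=false]{hyperref}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cl}[1]{\overline{#1}}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\str}{str}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\allowdisplaybreaks

\title{Complexity of learning twin-free bipartite graphs via edge queries:\\ a dichotomy for hereditary classes}
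\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mande, Sanyal and Zamaraev showed that a randomized algorithm needs $\Theta(n^2)$ edge queries to learn a hidden perfect matching, but only $\Theta(n\log n)$ to learn a hidden half graph. Up to isolated vertices, these two families are the twin-free members of two hereditary classes of bipartite graphs. We prove that they exhibit the only two possible classical behaviors.

Let $\cX$ be any hereditary class of bipartite graphs with arbitrarily large twin-free members. Suppose that the hidden graph is a twin-free member of $\cX$, with a known bipartition and at most $n$ vertices on each side.
\begin{itemize}
\item If $\cX$ omits a graph from each of six explicit families, then the deterministic, randomized and quantum query complexities are all $\Theta(n\log n)$, with constants depending on $\cX$. The families are the matchings, the co-matchings, and four families obtained from a pair of half graphs by flipping one adjacency.
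\item Otherwise, the deterministic and randomized query complexities are $\Theta(n^2)$.
\end{itemize}
The main step is a deterministic mergesort-style algorithm that uses an expander to rebalance its groups between merges. For half graphs it gives a full proof of the deterministic $O(n\log n)$ bound, which was stated by Koml\'os, Ma and Szemer\'edi and for which Mande, Sanyal and Zamaraev asked for a self-contained argument.
\end{abstract}

\section{Introduction}\label{sec:intro}

An \emph{edge query} to a hidden graph names two vertices and reveals whether they are adjacent. Any graph can be learned by querying all pairs. The basic question about this model is which promises on the graph allow an algorithm to do substantially better.

Mande, Sanyal and Zamaraev~\cite{MSZ25} studied this question for two families of bipartite graphs. For perfect matchings the randomized complexity is $\Theta(n^2)$, so the promise saves only a constant factor. For half graphs it is $\Theta(n\log n)$. They asked for a self-contained deterministic $O(n\log n)$ algorithm for half graphs and, more broadly, what can be done for other graph classes.

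Their two families have a common description. A class of bipartite graphs is \emph{hereditary} if it is closed under relabeling and deleting vertices. A bipartite graph is \emph{twin-free} if no two vertices on the same side have the same neighborhood. Up to one isolated vertex on each side, the perfect matchings are the twin-free graphs of maximum degree at most one, and the half graphs are the twin-free graphs with no induced matching of size two.

This suggests a general problem: \emph{for each hereditary class, determine the cost of learning its twin-free members}. Matchings and half graphs are the basic cases, since every large twin-free bipartite graph contains a large induced matching, co-matching or half graph~\cite{DOOV96} (see also~\cite[Theorem~1]{DMS26}). The same fact shows that some promise about twins is needed. A hereditary class with arbitrarily large twin-free members contains all graphs with exactly one edge, or all graphs with exactly one non-edge, and these take quadratically many classical queries to learn.

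We solve this problem up to constant factors in the deterministic and randomized settings.

\subsection{Our results, techniques, and comparison with prior work}

We identify a bipartite graph with its bipartite adjacency matrix, and call the vertices on the two sides \emph{rows} and \emph{columns}. Submatrices are taken up to permutations of the rows and of the columns. Let $I_m$ be the $m\times m$ identity matrix, let $I_m^{\mathrm c}$ be its entrywise complement, and let $L_m$ be the $m\times m$ matrix with $L_m[i,j]=1$ exactly when $j\le i$. As in~\cite{MSZ25}, $\cM_n$ and $\cH_n$ denote the families of row and column permutations of $I_n$ and $L_n$.

For a hereditary class $\cX$, let $\sD(\cX,n)$ be the maximum, over $r,c\le n$, of the deterministic query complexity of learning a matrix promised to be a twin-free $r\times c$ member of $\cX$. Define $\sR(\cX,n)$ and $\sQ(\cX,n)$ in the same way for randomized and quantum algorithms with success probability at least $2/3$. The algorithm knows $\cX$, $r$ and $c$. It is not told the isomorphism type of the hidden graph.

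\subsubsection{The dichotomy}

For $\alpha,\beta\in\{0,1\}$, let $T_k^{\alpha\beta}$ be obtained from
\begin{equation}\label{eq:block}
\begin{pmatrix} L_m & \boldsymbol{\alpha}\\ \boldsymbol{\beta} & L_m\end{pmatrix}
\end{equation}
by taking $m=2k+1$ and flipping the central entry of the upper right block. Here $\boldsymbol\alpha$ and $\boldsymbol\beta$ are constant $m\times m$ blocks. For example, $T_k^{00}$ consists of two half graphs joined by one edge, and $T_k^{01}$ is a single half graph with one extra edge far from its diagonal. The \emph{obstructions of order $k$} are the six matrices
\[
I_k,\qquad I_k^{\mathrm c},\qquad T_k^{00},\qquad T_k^{01},\qquad T_k^{10},\qquad T_k^{11}.
\]
A matrix is \emph{$k$-tame} if it has none of them as a submatrix. A class is \emph{tame} if there is a $k$ such that all its members are $k$-tame.

\begin{theorem}\label{thm:main}
Let $\cX$ be a hereditary class of bipartite graphs with arbitrarily large twin-free members.
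\begin{enumerate}
\item[(i)] If $\cX$ is tame, then $\sD(\cX,n)$, $\sR(\cX,n)$ and $\sQ(\cX,n)$ are all $\Theta(n\log n)$.
\item[(ii)] If $\cX$ is not tame, then $\sD(\cX,n)$ and $\sR(\cX,n)$ are both $\Theta(n^2)$.
\end{enumerate}
The implied constants may depend on $\cX$.
\end{theorem}

Thus, whenever a randomized algorithm learns the twin-free members of a hereditary class with $o(n^2)$ queries, a deterministic one learns them with $O(n\log n)$ queries. For a class given by finitely many forbidden submatrices, the case that holds can be found by inspecting six matrices (Remark~\ref{rem:decide}).

The lower bounds are short and partly come from~\cite{MSZ25}. Most of the paper is devoted to the upper bound.

\begin{restatable}{theorem}{algthm}\label{thm:alg}
For every $k$ there is a deterministic algorithm that learns any twin-free $k$-tame bipartite graph on $n$ vertices, given its bipartition, with $O_k(n\log n)$ edge queries.
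\end{restatable}

We count only queries, and make no claim about running time.

\subsubsection{Half graphs and sign-rank two}

A matrix $H$ has \emph{sign-rank at most two} if its rows $u$ and columns $v$ can be given vectors $x_u,y_v\in\mathbb R^2$ such that $\langle x_u,y_v\rangle$ is positive when $H[u,v]=1$ and negative when $H[u,v]=0$.

\begin{restatable}{corollary}{halfcor}\label{cor:half}
Twin-free matrices of sign-rank at most two with at most $n$ rows and $n$ columns can be learned deterministically with $O(n\log n)$ edge queries. In particular, $\sD(\cH_n)=\Theta(n\log n)$.
\end{restatable}

Learning half graphs is equivalent to perfectly interleaved bipartite sorting~\cite{MSZ25}, a version of the nuts-and-bolts problem without equality answers. For the original nuts-and-bolts problem, Alon et al.~\cite{ABFKNO94} gave a deterministic $n(\log n)^{O(1)}$ algorithm based on expanders. Bradford~\cite{Bra95} and Koml\'os, Ma and Szemer\'edi~\cite{KMS98} improved this to $O(n\log n)$ comparisons, the latter by modifying the AKS sorting network~\cite{AKS83}.

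It is stated in~\cite[Section~4]{KMS98} that their algorithm also handles the interleaved problem. The authors of~\cite{MSZ25} could not verify this, and list $O(n^2)$ as the deterministic upper bound. So for half graphs our contribution is a new proof, which does not use sorting networks.

A randomized $O(n\log n)$ algorithm for the interleaved problem is due to Goswami and Jacob~\cite{GJ24}, and the same randomized bound is now known for generalized sorting~\cite{DM26}. All these algorithms infer unqueried entries from the transitivity of a hidden order, which a tame graph need not have. Our four flipped obstructions are twin-free relatives of the ``one-inversion'' instance of~\cite{GJ24}. A proof of the quantum conjecture of~\cite{MSZ25} on column-permuted half graphs is reported in~\cite{Sen26}, and we do not consider that problem.

\subsubsection{Techniques}

Transitivity is replaced by a local rule: an entry surrounded by constant blocks between two induced half graphs must agree with its surroundings. This rule is just the absence of $T_k^{\alpha\beta}$, and it resembles the notion of distality in model theory~\cite{Sim13}. Combining it with a partition theorem of Atminas~\cite{Atm22}, we show that a bounded number of induced half graphs cover all but a bounded number of the vertices of a twin-free tame graph. The rule also lets us learn all entries between two known half graphs with a linear number of queries.

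This invites a mergesort: split the vertices into groups, learn each group, and merge. The difficulty is that a group need not be twin-free. An adversary can make its twin classes grow from one round to the next, until a merge has quadratic cost.

To prevent this, we keep the groups close to being uniform samples of the hidden graph. In each round we learn the unions of groups given by the neighborhoods in an expander. For every input, most of these unions are much better samples than the groups were. We then thin the unions evenly, using a matching to ensure that every vertex survives in exactly one of them. Alternating merges with thinning is the merge-and-reduce idea used to construct $\varepsilon$-approximations~\cite{Mat95}. Our invariant is a tail bound on discrepancy, which plays the role of the bound on misplaced keys in~\cite{AKS83}.

\begin{table}[H]
\centering
\begin{tabular}{|c|c|c|c|}
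\hline
Hereditary class & Deterministic & Randomized & Quantum\\
\hline\hline
tame & $\Theta(n\log n)$ & $\Theta(n\log n)$ & $\Theta(n\log n)$\\
\hline
not tame & $\Theta(n^2)$ & $\Theta(n^2)$ & not determined here\\
\hline
\end{tabular}
\caption{Edge query complexity of learning the twin-free members of a hereditary class of bipartite graphs, when these members have unbounded size.}
\end{table}

\subsection{Organization}

Section~\ref{sec:prelims} collects the results we cite and our notation. Section~\ref{sec:hard} proves the quadratic lower bound. Section~\ref{sec:structure} describes the structure of tame graphs, and Section~\ref{sec:alg} uses it to prove Theorem~\ref{thm:alg}, Theorem~\ref{thm:main}(i) and Corollary~\ref{cor:half}. Section~\ref{sec:conc} lists some open questions.

\section{Preliminaries}\label{sec:prelims}

\subsection{Known results}

We use the standard query models, as defined in~\cite[Section~2]{MSZ25}. In particular, $\sD\ge\sR\ge\sQ$ for every learning problem.

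\begin{theorem}[\cite{MSZ25}, the second bound via~\cite{HNS02}]\label{thm:msz}
$\sR(\cM_n)=\Omega(n^2)$ and $\sQ(\cH_n)=\Omega(n\log n)$.
\end{theorem}

\begin{theorem}[{\cite[Theorem~2.1]{Atm22}}]\label{thm:atminas}
For every $k$ there is a $t$ with the following property. If a matrix contains neither $I_k$ nor $I_k^{\mathrm c}$, then its rows can be partitioned into sets $R_1,\dots,R_t$ and its columns into sets $C_1,\dots,C_t$, possibly empty, so that for all $i,j$ the neighborhoods in $C_j$ of the rows in $R_i$ are linearly ordered by inclusion.
\end{theorem}

For half graphs this is trivial, with $t=1$.

\begin{theorem}[\cite{Fri08}]\label{thm:expander}
For every even $d\ge4$ there is an $N_0>d$ such that for every $N\ge N_0$ there is a simple $d$-regular graph on $N$ vertices whose adjacency matrix has norm at most $3\sqrt d$ on the space of vectors with sum zero.
\end{theorem}

We also use K\H{o}nig's theorem that a bipartite graph of maximum degree $d$ has a proper edge coloring with $d$ colors. Each color class is then a matching that covers every node of degree $d$.

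\subsection{Cells and ladders}

Let $H$ be a matrix with row set $R$, column set $C$ and vertex set $V=R\cup C$. We write $H[A,B]$ for the submatrix on rows $A$ and columns $B$, and $H[g]=H[g\cap R,g\cap C]$ for $g\subseteq V$. Each definition made for rows applies to columns as well.

A column \emph{splits} a set $S$ of rows if it is not constant on $S$. We write $\partial S$ for the set of columns that split $S$. For a set $W$ containing both rows and columns, put $\partial W=\partial(W\cap R)\cup\partial(W\cap C)$. The \emph{distance} between two rows is their Hamming distance. A \emph{ball} is the set of rows within a given distance of a given row.

A \emph{cell} of rows is the set of all rows that take prescribed values on a prescribed set of columns. In particular, $R$ is a cell. The \emph{closure} $\cl S$ of a nonempty set $S$ of rows is the smallest cell containing it. It consists of the rows that agree with $S$ on every column outside $\partial S$. Hence $\partial\cl S=\partial S$, and if $H[A,B]$ is constant then so is $H[\cl A,\cl B]$.

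A \emph{ladder} of length $m$ is an ordered induced half graph. Formally, it is a pair $\Lambda=(A,B)$ of a sequence of rows $A=(a_1,\dots,a_m)$ and a sequence of columns $B=(b_1,\dots,b_m)$ such that
\[
H[a_i,b_j]=1\quad\Longleftrightarrow\quad j\le i .
\]
The pairs $(a_i,b_i)$ are its \emph{rungs}, and every subsequence of the rungs is again a ladder. We also write $\Lambda$ for its set of vertices. A \emph{chain} of rows is either a single row or the row sequence of a ladder.

\section{Learning graphs from classes that are not tame}\label{sec:hard}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Querying every entry gives the upper bound. Each obstruction is a submatrix of the obstruction of the same type and the next order. So a hereditary class that is not tame contains all obstructions of one of the six types. If these are the matrices $I_k$ or the matrices $I_k^{\mathrm c}$, the lower bound follows from Theorem~\ref{thm:msz}, after complementing the answers in the second case.

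Suppose that $\cX$ contains $T_k^{\alpha\beta}$ for all $k$, and let $m=\lceil n/2\rceil$. Name the rows of~\eqref{eq:block} $a_1,\dots,a_m,a'_1,\dots,a'_m$ and its columns $b_1,\dots,b_m,b'_1,\dots,b'_m$. Let $M$ be the result of deleting $a'_m$ and $b_1$. For $1<i,j<m$, let $M_{ij}$ be $M$ with the entry $(a_i,b'_j)$ flipped. Taking $m$ suitable consecutive rungs from each ladder of $T_m^{\alpha\beta}$ shows that $M_{ij}\in\cX$. It has $2m-1\le n$ rows and columns.

We check that $M_{ij}$ is twin-free. The rows $a_l$ differ from each other on $b_2,\dots,b_m$, and the rows $a'_l$ differ from each other on $b'_1,\dots,b'_m$. Each $a_l$ has equal entries at $b'_1$ and $b'_m$, while each remaining $a'_l$ has different entries there. Similarly, the columns $b_l$ differ on $a_1,\dots,a_m$, and the columns $b'_l$ differ on $a'_1,\dots,a'_{m-1}$. Each $b'_l$ has equal entries at $a_1$ and $a_m$, while each remaining $b_l$ has different entries there.

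A deterministic decision tree of depth $q$ follows the same path on $M_{ij}$ as on $M$, except for at most $q$ pairs $(i,j)$. It is therefore correct on at most $q+1$ of these $(m-2)^2$ matrices. Averaging over the trees of a randomized algorithm gives $\sR(\cX,n)\ge\frac23(m-2)^2-1$.
\end{proof}

\begin{remark}\label{rem:decide}
A submatrix of an obstruction that has at most $m$ vertices meets at most $m$ rungs, or at most $m$ matched pairs. It is therefore contained in the obstruction of the same type and order $m$. So a class defined by forbidden submatrices on at most $m$ vertices is tame if and only if each of the six obstructions of order $m$ contains a forbidden submatrix.
\end{remark}

\section{Structure of tame graphs}\label{sec:structure}

From now on $k$ is fixed, $H$ is $k$-tame, and $n=|V|$. Implied constants depend only on $k$ unless we say otherwise. Put $h=k+1$, and call a ladder \emph{short} if its length is $2h+1$.

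Submatrices of $H$ are $k$-tame. So is the transpose of $H$, because each obstruction equals its own transpose up to permutations. Hence every statement below also holds with rows and columns exchanged.

\subsection{Covering by half graphs}

The following is the only rule that our algorithm uses to infer an entry without querying it.

\begin{lemma}\label{lem:rule}
Let $(A,B)$ and $(A',B')$ be short ladders, not necessarily disjoint. Suppose that $H[A',B]$ is constant and that all non-central entries of $H[A,B']$ are equal. Then $H[A,B']$ is constant.
\end{lemma}

\begin{proof}
Suppose not, and remove the first and last rung of each ladder. Each remaining row of $A$ is non-constant on the original $B$, so it does not belong to $A'$. Each remaining column of $B'$ is non-constant on the original $A'$, so it does not belong to $B$. The two remaining ladders are therefore disjoint, and they induce some $T_k^{\alpha\beta}$.
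\end{proof}

\begin{lemma}\label{lem:alt}
Every column changes value $O(1)$ times along any chain of rows.
\end{lemma}

\begin{proof}
If a column $v$ changes value at least $8h+4$ times along the rows of a ladder, then its values contain the subsequence $0^h\,1\,0^h\;0^h\,1^{h+1}$. Let $(A,B)$ consist of the first $2h+1$ of the corresponding rungs. Let $(A',B')$ consist of the last $2h+1$, with the middle column replaced by $v$. This is still a ladder. Now $H[A',B]$ is all ones, and the only one in $H[A,B']$ is its central entry. This contradicts Lemma~\ref{lem:rule}.
\end{proof}

We will often use Lemma~\ref{lem:alt} in the following form. Suppose that every choice of one row from each of the sets $S_1,\dots,S_m$ is a chain, in this order. Then every column splits $O(1)$ of these sets, since otherwise we could choose rows on which it alternates many times.

\begin{lemma}\label{lem:chains}
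Every set of rows that are pairwise distinct as vectors can be partitioned into $O(1)$ chains.
\end{lemma}

\begin{proof}
Take the partitions from Theorem~\ref{thm:atminas}. It suffices to treat a set of rows inside one part $R_i$. A \emph{$j$-block} is a maximal set of rows of $R_i$ that agree on $C_j$. The $j$-blocks are linearly ordered by their neighborhoods in $C_j$. If $u_0,u_1,\dots,u_m$ lie in increasing $j$-blocks, then $u_1,\dots,u_m$ is a chain: pair $u_l$ with a column of $C_j$ that is adjacent to $u_l$ but not to $u_{l-1}$.

We first claim that if a set $P$ of columns distinguishes all rows of a set $S\subseteq R_i$, then $|S|=O(1+|P|)$. For $0\le j\le t$, let $\cP_j$ be the partition of $S$ by the values on $P\cap(C_1\cup\dots\cup C_j)$, and let $e_j=\sum_{Z\in\cP_j}|P\cap\partial Z|$. The neighborhoods in $C_j$ are nested, so a part $Z\in\cP_{j-1}$ breaks into at most $1+|P\cap\partial Z|$ parts of $\cP_j$. Any choice of one row from each of these parts lies in increasing $j$-blocks, so every column splits $O(1)$ of them. Hence
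\[
|\cP_j|\le|\cP_{j-1}|+e_{j-1}\qquad\text{and}\qquad e_j=O(e_{j-1}).
\]
Since $e_0\le|P|$, $|\cP_t|=|S|$ and $t=O(1)$, the claim follows.

Now let $S\subseteq R_i$ be a nonempty set of distinct rows, and suppose that it meets $c_j$ of the $j$-blocks. Then $\sum_j(c_j-1)$ columns distinguish its rows, so $|S|=O(\max_jc_j)$. Thus, for some $j$, some $j$-block contains at least one and at most $O(1)$ rows of $S$. Give these rows the label $j$, remove them from $S$, and repeat. In the end every $j$-block contains $O(1)$ rows with label $j$. The rows with label $j$ can therefore be divided into $O(1)$ sets with at most one row in each $j$-block. Each such set is a union of at most two chains.
\end{proof}

Part (a) of the next lemma is essentially \cite[Observations~2.8 and~2.9]{Atm22}.

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item[(a)] Every set $S$ of rows has a \emph{spanning subset} of size at most $2k$, on which each column takes the same set of values as on $S$. Every cell of rows can be defined by at most $2k$ columns.
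\item[(b)] If the rows of $S$ are at pairwise distance at least $\sigma>0$, then $|S|=O(1+|\partial S|/\sigma)$. Consequently, any set $S$ of rows is covered by $O(1+|\partial S|/\sigma)$ balls of radius $\sigma$.
\item[(c)] Partition the rows by their values on a set $P$ of columns. Then every column splits $O(1)$ of the parts.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a minimal subset of $S$ whose neighborhoods have the same union as those of $S$. Each of its members has a private neighbor, so it has fewer than $k$ members, because $H$ omits $I_k$. Do the same for non-neighborhoods, using $I_k^{\mathrm c}$, and take the union of the two subsets. For a cell, apply the transposed argument separately to the columns prescribed to be $0$ and to those prescribed to be $1$.

(b) Partition $S$ into $O(1)$ chains. By Lemma~\ref{lem:alt}, the distances between consecutive rows of one chain sum to $O(|\partial S|)$. This gives the first statement. For the second, apply the first to a maximal subset with pairwise distances at least $\sigma$.

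(c) Pick a row from each part and apply Lemma~\ref{lem:chains} to these rows in $H[R,P]$. Each resulting chain remains a chain when its rows are replaced by other rows from the same parts. Now apply Lemma~\ref{lem:alt}.
\end{proof}

\emph{For the rest of Sections~\ref{sec:structure} and~\ref{sec:alg}, the matrix $H$ is also twin-free.} Lemma~\ref{lem:basic}(b) with $\sigma=1$ then gives $|\cl S|=O(1+|\partial S|)$ for every nonempty set $S$ of rows. A column that splits a ball separates its center from a member of a spanning subset. Hence
\begin{equation}\label{eq:ball}
|\partial S|\le 2kr\quad\text{and}\quad|\cl S|=O(1+r)\qquad\text{for every ball $S$ of radius $r$.}
\end{equation}

\subsection{Pieces and frames}

We next show that, at every scale, most vertices lie in the middle of a short ladder whose other vertices can be chosen freely from large cells. These objects are used only in the analysis, and the algorithm never constructs them.

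\begin{lemma}\label{lem:pieces}
There are partitions $\cJ_\rho$ of $R$ into \emph{pieces}, one for each real $\rho\ge1$, with the following properties.
\begin{enumerate}
\item[(a)] $\cJ_\rho$ has $O(1+n/\rho)$ pieces, and each piece $J$ satisfies $|\cl J|\le\rho$.
\item[(b)] Each piece of $\cJ_{2\rho}$ meets $O(1)$ pieces of $\cJ_\rho$.
\item[(c)] All but $O(1)$ pieces of $\cJ_\rho$ are designated \emph{interior}, and none is interior when $\rho\ge n$. An interior piece $J$ has a \emph{frame}, which consists of row cells $U_1,\dots,U_{2h+1}$ and column cells $W_1,\dots,W_{2h+1}$, each of size $\Omega(\rho)$. Here $J\subseteq U_{h+1}$, and $H[U_i,W_j]$ is all ones if $j\le i$ and all zeros otherwise.
\item[(d)] Write $U(J)=\bigcup_iU_i$ and $W(J)=\bigcup_jW_j$. Every vertex belongs to $\partial U(J)\cup\partial W(J)$ for $O(1)$ interior pieces $J\in\cJ_\rho$.
\end{enumerate}
\end{lemma}

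\begin{proof}
Take the partitions from Theorem~\ref{thm:atminas}, and partition each $R_i$ into $O(1)$ chains, independently of $\rho$. Cut each chain greedily into maximal intervals $J$ with $|\cl J|\le\rho$. This is possible because a single row is a cell. These intervals are the pieces.

If $J$ is not the last piece of its chain, let $J^+$ be $J$ together with the next row. Then $|\cl{J^+}|>\rho$ and $\partial J^+\neq\emptyset$, so $|\partial J^+|=\Omega(\rho)$. By Lemma~\ref{lem:alt}, each column belongs to $O(1)$ of the sets $\partial J^+$. This proves (a).

Disjoint intervals of a chain are separated by a column of its ladder, so their closures are disjoint. A piece of $\cJ_{2\rho}$ that met five pieces of $\cJ_\rho$ would contain two disjoint sets $J^+$ with $J\in\cJ_\rho$. Its closure would then have more than $2\rho$ rows. This proves (b).

For each piece $J\subseteq R_i$ that is not last in its chain, choose $j$ so that $Y_J=\partial J^+\cap C_j$ has size $\Omega(\rho)$. Consider the pieces with the same pair $(i,j)$. Order $C_j$ so that the neighborhood of every row of $R_i$ is an initial segment. Then $Y_J$ is an interval, and the rows of $J^+$ have ones before it and zeros after it. Each column lies in $O(1)$ of these intervals, so they can be divided into $O(1)$ families of pairwise disjoint intervals.

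Let $Y_1<\dots<Y_m$ be one such family, with pieces $J_1,\dots,J_m$. Then $H[\cl{J_l^+},\cl{Y_{l'}}]$ is all ones for $l'<l$ and all zeros for $l'>l$. Declare $J_l$ interior if $2h+2\le l\le m-2h$, and give it the frame
\[
U_{h+1+s}=\cl{J^+_{l+2s}},\qquad W_{h+1+s}=\cl{Y_{l+2s-1}}\qquad(-h\le s\le h).
\]
When $\rho\ge n$ each chain is a single piece, so there are no interior pieces. This proves (c).

For (d), divide the interior pieces $J_l$ of one family according to $l$ modulo $4h+2$. Within a residue class, any choice of one row from each $U(J_l)$ is a chain, and so is any choice of one column from each $W(J_l)$. Lemma~\ref{lem:alt} completes the proof.
\end{proof}

The transposed lemma gives partitions $\cJ'_\rho$ of $C$. An interior piece $J'\in\cJ'_\rho$ has a frame of the same form, with $J'\subseteq W_{h+1}$. Call a pair $(J,J')\in\cJ_\rho\times\cJ'_\rho$ \emph{flat} if both pieces are interior and each of $H[U(J),W(J')]$ and $H[U(J'),W(J)]$ is constant.

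\begin{lemma}\label{lem:flat}
All but $O(1+n/\rho)$ pairs in $\cJ_\rho\times\cJ'_\rho$ are flat.
\end{lemma}

\begin{proof}
There are $O(1+n/\rho)$ pairs with a non-interior piece. For every interior piece of either kind, fix spanning subsets of its two sets $U(\cdot)$ and $W(\cdot)$. Suppose that $H[U(J),W(J')]$ is not constant. Then neither is its restriction to the two spanning subsets. So a spanning row of $U(J)$ splits $W(J')$, or a spanning column of $W(J')$ splits $U(J)$. There are $O(1+n/\rho)$ spanning vertices, counted with multiplicity, and each accounts for $O(1)$ pairs by Lemma~\ref{lem:pieces}(d). The same argument applies to $H[U(J'),W(J)]$.
\end{proof}

\section{Learning tame graphs}\label{sec:alg}

The goal of this section is the following theorem.

\algthm*

We first merge two ladders. We then merge two vertex sets that resemble uniform samples, and finally show how to maintain such sets deterministically.

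\subsection{Merging two half graphs}

\begin{lemma}\label{lem:insert}
Suppose that we are given a short ladder $\Lambda=(A,B)$ with middle row $u$ and a ladder $\Lambda'=(A',B')$ of any length, and that $H[A\setminus\{u\},B']$ and $H[A',B]$ are known. Then $H[u,B']$ can be learned deterministically with $O(1+|\Lambda'\cap\partial\Lambda|)$ queries.
\end{lemma}

\begin{proof}
Call a rung $(a',b')$ of $\Lambda'$ \emph{plain of type $(\alpha,\beta)$} if $b'$ equals $\alpha$ on all of $A\setminus\{u\}$ and $a'$ equals $\beta$ on all of $B$. Query $u$ against the column of every rung that is not plain. Each such rung contains a vertex of $\partial\Lambda$.

The type of a plain rung is determined by its entries at one fixed row of $A\setminus\{u\}$ and one fixed column of $B$. By Lemma~\ref{lem:alt}, the subsequence of plain rungs therefore consists of $O(1)$ runs of equal type. In a run of type $(\alpha,\beta)$, query $u$ against the columns from the left until $h$ answers equal $\alpha$ or the run is exhausted. Do the same from the right. Each answer other than $\alpha$ comes from a column of $\partial\Lambda$, which gives the bound on the cost.

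An unqueried rung of the run, together with the $2h$ rungs that answered $\alpha$, forms a short ladder with that rung in the middle. By Lemma~\ref{lem:rule}, the entry of $u$ at its column is $\alpha$.
\end{proof}

\begin{lemma}\label{lem:two}
Given ladders $\Lambda=(A,B)$ and $\Lambda'=(A',B')$ of lengths $m$ and $m'$, the submatrices $H[A,B']$ and $H[A',B]$ can be learned deterministically with $O(m+m')$ queries.
\end{lemma}

\begin{proof}
We may assume that $m\ge m'\ge1$. Recursively solve the problem for $\Lambda'$ and the even-numbered rungs of $\Lambda$. The sum of the two lengths drops to at most $\frac34(m+m')$, so it suffices to handle the odd rungs with $O(m+m')$ queries.

Let $i$ be odd. If $i<2h+3$ or $i>m-2h-1$, query $a_i$ and $b_i$ against all of $\Lambda'$. This happens for $O(1)$ values of $i$. Otherwise, take the $2h+1$ even rungs centered at $i-1$ and replace $a_{i-1}$ by $a_i$. This is a short ladder, so Lemma~\ref{lem:insert} learns $H[a_i,B']$. Likewise, take the $2h+1$ even rungs centered at $i+1$ and replace $b_{i+1}$ by $b_i$. The transposed lemma learns $H[A',b_i]$.

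Both short ladders lie within the rungs $i-2h-1,\dots,i+2h+1$. By Lemma~\ref{lem:alt}, each vertex of $\Lambda'$ splits the rows or the columns of this window for $O(1)$ values of $i$. The total cost is therefore $O(m+m')$.
\end{proof}

\subsection{Balanced sets}

The probability in what follows is only a way of averaging: a random set will be a uniformly chosen member of a list built by the deterministic algorithm.

For a real random variable $X$, define
\[
\|X\|=\sup_{x>0}\;x\,\Pr[\,|X|>x\,]^{1/3}.
\]
A union bound and integration of the tail give
\begin{equation}\label{eq:weak}
\|X+Y\|\le2\bigl(\|X\|+\|Y\|\bigr),\qquad \E\bigl[X^2\,\one_{|X|>x}\bigr]\le\frac{3\|X\|^3}{x}.
\end{equation}
Let $0<p\le1$ and $\Gamma\ge1$, and write $\disc_p(g,S)=|g\cap S|-p|S|$. A random set $g\subseteq V$ is \emph{$(p,\Gamma)$-balanced} if
\[
\|\disc_p(g,S)\|\le\Gamma\qquad\text{for every cell $S$ of rows or of columns of $H$.}
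\]

The \emph{classes} of a set $g\subseteq V$ are the twin classes of $H[g]$. Thus a class of rows is a maximal set of rows of $g$ that agree on the columns of $g$. A \emph{core} of $g$ is a set $K$ containing exactly one vertex from each class. The matrix $H[K]$ is twin-free. The \emph{weight} of a class $Z$ is $\max\{|Z|,\,p|\partial Z|\}$, where $\partial Z$ is taken in the whole of $H$.

The next two lemmas say that a balanced set rarely has a heavy class at any given place. Their implied constants do not depend on $p$ or $\Gamma$.

\begin{lemma}\label{lem:heavy}
Let $g$ be $(p,\Gamma)$-balanced, let $x\ge1$, and fix a ball of radius $x/p$. The probability that this ball meets a class of $g$ with weight in $[x,2x)$ is $O((\Gamma/x)^3)$.
\end{lemma}

\begin{proof}
Since $\Gamma\ge1$, we may assume that $x$ exceeds a large constant. Any such class $Z$ has diameter less than $2x/p$, so it lies in the concentric ball $S$ of radius $3x/p$. We exhibit $O(1)$ cells, independent of $g$, such that the existence of $Z$ forces $|\disc_p(g,\cdot)|=\Omega(x)$ on one of them. A union bound then proves the lemma. Let $\varepsilon>0$ be a small constant.

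\emph{Case 1: $|\partial Z|\le\varepsilon x/p$.} Then $|Z|\ge x$. By~\eqref{eq:ball} and Lemma~\ref{lem:basic}(b), we can fix a cover of $S$ by $O(1/\varepsilon)$ balls of radius $\varepsilon x/p$. After their radii are doubled, one of them contains $Z$. By~\eqref{eq:ball}, its closure has size $O(1+\varepsilon x/p)$, which is at most $x/(2p)$ for small $\varepsilon$ and large $x$. The discrepancy of $g$ on this closure is at least $x/2$.

\emph{Case 2: $|\partial Z|>\varepsilon x/p$.} By Lemma~\ref{lem:basic}(a), there are rows $u,u'\in Z$ for which the cell
\[
Y=\{v\in C: H[u,v]=1,\ H[u',v]=0\}
\]
has size at least $\varepsilon x/(4k^2p)$. We have $Y\subseteq\partial S$ and $Y\cap g=\emptyset$. Fix a partition of $\partial S$ into $O(1)$ chains. Cut each chain into segments of length $\ell=\lceil\varepsilon'x/p\rceil$, ignoring a shorter remainder, where $\varepsilon'$ is a constant much smaller than $\varepsilon$. By~\eqref{eq:ball} there are $O(1/\varepsilon')$ segments.

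By Lemma~\ref{lem:alt}, $Y$ meets each chain in $O(1)$ intervals. If it contained no segment, its size would be $O(\ell-1)=O(\varepsilon'x/p)$, which is too small. So $Y$ contains a segment and, being a cell, also its closure. The set $g$ misses this closure, so its discrepancy there is at most $-\varepsilon'x$.
\end{proof}

A class \emph{straddles} a cell $S$ if it meets $S$ without being contained in it. Let $\str(g,S)$ be the total size of the classes of $g$ that straddle $S$. Such a class is split by one of the at most $2k$ vertices defining $S$. By Lemma~\ref{lem:basic}(c), there are always $O(1)$ such classes.

\begin{lemma}\label{lem:straddle}
Let $g$ be $(p,\Gamma)$-balanced and let $S$ be a nonempty cell. Then $\|\str(g,S)\|=O(\Gamma)$. Moreover, however a core $K$ of $g$ is chosen,
\[
\Pr[K\cap S=\emptyset]=O\bigl((\Gamma/(p|S|))^3\bigr).
\]
\end{lemma}

\begin{proof}
Say that $S$ is a cell of rows. Fix one of its defining columns $v$, and let $y\ge1$. Let $F$ be the set of rows $u$ that have a \emph{partner} $u'$ within distance $2y/p$ with $H[u,v]\ne H[u',v]$. Every class of weight less than $2y$ that is split by $v$ lies in $F$.

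Let $q$ be an integer constant exceeding the bound in Lemma~\ref{lem:basic}(c). Suppose that $F$ contained $q$ rows at pairwise distance more than $2qy/p$. Let $P$ be the set of columns on which each of these rows agrees with its partner. At most $2qy/p$ columns lie outside $P$, so the $q$ rows are distinct on $P$. Then $v$ splits $q$ parts of the partition defined by $P$, a contradiction. Hence $F$ is covered by fewer than $q$ balls of radius $2qy/p$, and so by $O(1)$ balls of radius $y/p$. By Lemma~\ref{lem:heavy}, the probability that $v$ splits a class with weight in $[y,2y)$ is $O((\Gamma/y)^3)$.

If $\str(g,S)>x$, then some defining column splits a class of weight $\Omega(x)$. Summing over these columns and over the powers of two $y=\Omega(x)$ proves the first statement.

If $K\cap S=\emptyset$, then every class that meets $S$ straddles it. Hence $p|S|\le|\disc_p(g,S)|+\str(g,S)$, and the second statement follows from~\eqref{eq:weak}.
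\end{proof}

\subsection{Merging two balanced sets}

We now describe a procedure $\textsc{Merge}(g,g')$. It is given $H[g]$ and $H[g']$ for disjoint sets $g,g'\subseteq V$, and it learns $H[g\cup g']$. We explain how it learns the entries between the rows of $g$ and the columns of $g'$. The other entries are learned by exchanging $g$ and $g'$.

\begin{enumerate}
\item Choose cores $K$ of $g$ and $K'$ of $g'$. Using Lemma~\ref{lem:chains} in the known matrices $H[K]$ and $H[K']$, cover each core by $O(1)$ ladders inside it and $O(1)$ single vertices. Learn $H[K\cup K']$ by applying Lemma~\ref{lem:two} to each pair of ladders, and by querying each single vertex against the other core.

\item For each row $u\in g$, learn its entries on $K'$ as follows. Let $u^*\in K$ be the representative of its class. Among the short ladders in $K$ with middle row $u^*$, choose a ladder $\Lambda$ that minimizes $|K'\cap\partial\Lambda|$, which is known from Step~1. Replace $u^*$ by $u$, apply Lemma~\ref{lem:insert} to each ladder in the cover of $K'$, and query the single columns directly. If there is no such $\Lambda$, query $u$ against every column of $K'$. Symmetrically, learn the entries of each column of $g'$ on $K$.

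\item Consider each row $u\in g$ and column $v\in g'$. Look for a short ladder in $K\cup\{u\}$ with middle row $u$ and a short ladder in $K'\cup\{v\}$ with middle column $v$ that satisfy the hypothesis of Lemma~\ref{lem:rule}. All entries needed to check this are known. If such ladders exist, infer $H[u,v]$. Otherwise query it.
\end{enumerate}

The procedure is always correct. It can be expensive when the classes are large, but it is cheap on average for balanced sets. The next lemma does not require $g$ and $g'$ to be independent.

\begin{lemma}\label{lem:merge}
Let $(g,g')$ be a random pair of disjoint sets, each of which is $(p,\Gamma)$-balanced. The expected number of queries made by $\textsc{Merge}(g,g')$ is $O_{k,\Gamma}(1+pn)$.
\end{lemma}

\begin{proof}
In this proof implied constants may also depend on $\Gamma$, and $x$ ranges over $1,2,4,\dots$.

\emph{A moment bound.} Call a set of rows or of columns \emph{simple} if it is a cell or has the form $\partial S$. Call a subset of $V$ simple if its rows and its columns both form simple sets. A nonempty set $\partial S$ of columns is obtained from the cell $C$ by removing two disjoint cells, and similarly for rows. So the discrepancies of $g$ and $g'$ on any fixed simple set satisfy $\|\cdot\|=O(1)$.

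If $\|X\|=O(1)$ and an event $E$ has probability $O(x^{-3})$, then~\eqref{eq:weak} gives
\[
\E[X^2\one_E]\le x^2\Pr[E]+\E[X^2\one_{|X|>x}]=O(1/x).
\]
By the Cauchy--Schwarz inequality, for such an event and fixed simple sets $S,S'$ we obtain
\begin{equation}\label{eq:moment}
\E\Bigl[\one_E\,\bigl(1+|g\cap S|\bigr)\bigl(1+|g'\cap S'|\bigr)\Bigr]
=O\Bigl(x^{-3}\bigl(x+p|S|\bigr)\bigl(x+p|S'|\bigr)\Bigr).
\end{equation}

\emph{Active pieces.} The \emph{pieces at scale $x$} are those of $\cJ_{x/p}$ and $\cJ'_{x/p}$. A piece of rows is \emph{missed} if it is interior and $K$ is disjoint from some cell of its frame. For a piece of columns we use $K'$ instead of $K$. By Lemmas~\ref{lem:pieces}(c) and~\ref{lem:straddle}, a piece at scale $x$ is missed with probability $O(x^{-3})$, and no piece is missed when $x\ge pn$. A piece at scale $x$ is \emph{active} if $x=1$ or if it meets a missed piece at scale $x/2$. By Lemma~\ref{lem:pieces}(b), this also has probability $O(x^{-3})$.

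\emph{Cost of Step 1.} This is $O(|g|+|g'|)$. Its expectation is $O(1+pn)$, because $R$ and $C$ are cells.

\emph{Cost of Step 2.} By symmetry it suffices to consider the rows of $g$. Let $Z(u)$ be the class of such a row $u$. Exchanging $u$ and $u^*$ in a ladder $\Lambda$ changes $\partial\Lambda$ only within $\partial Z(u)$. So, for every short ladder $\Lambda^*$ in $K\cup\{u\}$ with middle row $u$, the cost of $u$ is
\[
O\bigl(1+|g'\cap\partial\Lambda^*|+|g'\cap\partial Z(u)|\bigr).
\]
It is also $O(1+|g'|)$ in every case.

Put $D(J)=\partial U(J)\cup\partial W(J)$ for an interior piece $J$, and $D(J)=V$ for any other piece. These sets are simple, and $\sum_J|D(J)|=O(n)$ at each scale by Lemma~\ref{lem:pieces}. Take the least scale at which the piece $J$ containing $u$ is not missed. This piece is active. If it is interior, we obtain a ladder $\Lambda^*$ with $\partial\Lambda^*\subseteq D(J)$ by taking $u$ from the middle row cell of its frame and a vertex of $K$ from each other cell. Whether or not $J$ is interior, the cost of $u$ is therefore
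\begin{equation}\label{eq:rowcost}
O\bigl(1+|g'\cap D(J)|\bigr)+O\bigl(|g'\cap\partial Z(u)|\bigr).
\end{equation}

We sum the first term of~\eqref{eq:rowcost} over $u$. By~\eqref{eq:moment} and $p|\cl J|\le x$, the expectation is at most a constant times
\begin{align*}
\sum_x\sum_{J\in\cJ_{x/p}}\E\Bigl[\one_{J\text{ active}}\,|g\cap\cl J|\,\bigl(1+|g'\cap D(J)|\bigr)\Bigr]
&=\sum_x\sum_{J\in\cJ_{x/p}}O\Bigl(\frac1x+\frac{p|D(J)|}{x^2}\Bigr)\\
&=\sum_xO\Bigl(\frac1x+\frac{pn}{x^2}\Bigr)=O(1+pn).
\end{align*}

The second term of~\eqref{eq:rowcost} sums to $O(\sum_Z|Z|\,|g'\cap\partial Z|)$, where $Z$ ranges over the classes of rows of $g$. For each $x$, fix a cover of $R$ by $O(1+pn/x)$ balls of radius $x/p$. Consider one of these balls, let $E$ be its event from Lemma~\ref{lem:heavy}, and let $S$ be the concentric ball of radius $3x/p$. The classes with weight in $[x,2x)$ that meet the smaller ball all lie in $S$. Together they contribute at most $\one_E\,|g\cap\cl S|\,|g'\cap\partial S|$. By~\eqref{eq:ball} and~\eqref{eq:moment}, this has expectation $O(1/x)$. Summing over the balls and over $x$ gives $O(1+pn)$.

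\emph{Cost of Step 3.} Suppose that the entry $(u,v)$ is queried. Take the least scale at which neither the piece $J$ containing $u$ nor the piece $J'$ containing $v$ is missed. At least one of these two pieces is active. The pair $(J,J')$ is not flat, since otherwise the two frames would supply the ladders sought in Step~3. So the cost is at most
\[
\sum_x\ \sum_{\substack{(J,J')\text{ at scale }x\\ \text{not flat}}}\one_{J\text{ or }J'\text{ active}}\;|g\cap\cl J|\;|g'\cap\cl{J'}|.
\]
By~\eqref{eq:moment}, each term at scale $x$ has expectation $O(1/x)$. By Lemma~\ref{lem:flat} there are $O(1+pn/x)$ such terms. The total is again $O(1+pn)$.
\end{proof}

\subsection{The deterministic algorithm}

Algorithm~\ref{alg:main} uses a large even constant $d$, to be chosen in terms of $k$, and the corresponding $N_0$ from Theorem~\ref{thm:expander}. It maintains a partition of $V$ into $N$ \emph{groups} $g_1,\dots,g_N$, possibly empty, such that every $H[g_i]$ is known. All its queries are made inside \textsc{Merge}.

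\begin{algorithm}[H]
\caption{Learning a twin-free $k$-tame matrix}\label{alg:main}
\begin{algorithmic}[1]
\State Let $N$ be the least power of two with $N\ge n$.
\State Partition $V$ into groups $g_1,\dots,g_N$ of size at most one.
\While{$N\ge N_0$}
  \State Take a $d$-regular graph on $\{1,\dots,N\}$ from Theorem~\ref{thm:expander}, with adjacency $\sim$.
  \For{$j=1,\dots,N$}
    \State Put $G_j=\bigcup_{i\sim j}g_i$. Learn $H[G_j]$ by merging every two of these $d$ groups.\label{line:pool}
    \State Partition a core of $G_j$ into $O(1)$ chains, and concatenate them into a list.\label{line:list}
    \State Replace each vertex of the list by all members of its class in $G_j$.
    \State Cut the list into \emph{buckets} of $d$ consecutive vertices, the last possibly shorter.
  \EndFor
  \State Match each vertex to a bucket containing it, covering all buckets of size $d$.\label{line:match}
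  \State For each $j$, let $\tilde g_j$ be the set of vertices matched to buckets of $G_j$.
  \For{$j=1,\dots,N/2$}
    \State Run $\textsc{Merge}(\tilde g_{2j-1},\tilde g_{2j})$ and set $g_j\gets\tilde g_{2j-1}\cup\tilde g_{2j}$.\label{line:pair}
  \EndFor
  \State $N\gets N/2$
\EndWhile
\State Merge every two of the remaining groups, and output $H$.\label{line:last}
\end{algorithmic}
\end{algorithm}

Line~\ref{line:list} uses Lemma~\ref{lem:chains} inside a known submatrix. Every vertex lies in exactly $d$ of the sets $G_j$, and hence in exactly $d$ buckets, while every bucket has at most $d$ vertices. So the matching in Line~\ref{line:match} exists by K\H{o}nig's theorem. The sets $\tilde g_j$ partition $V$, and $H[\tilde g_j]$ is known because $\tilde g_j\subseteq G_j$. The algorithm is therefore correct. Its cost is controlled by the following invariant.

\begin{lemma}\label{lem:invariant}
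There are constants $d$ and $\Delta\ge1$, depending only on $k$, such that a uniformly random group is $(1/N,\Delta)$-balanced initially and after every round. Moreover, within each round, $\tilde g_j$ is $(1/N,O(\Delta))$-balanced both for a uniformly random odd $j$ and for a uniformly random even $j$.
\end{lemma}

\begin{proof}
Initially every discrepancy has absolute value at most $1$. Assume that the invariant holds at the start of a round. Put $p=1/N$ and $\lambda=3/\sqrt d$, and fix a cell $S$. The implied constants below do not depend on $d$ or $\Delta$.

\emph{Taking unions reduces the relative error.} Let $f(i)=\disc_p(g_i,S)$, viewed as a random variable with $i$ uniform. Then $\|f\|\le\Delta$, and $\E f=0$ because the groups partition $V$. Let $M$ be the operator that averages over the $d$ neighbors in the expander, so that
\[
\disc_{dp}(G_j,S)=d\cdot(Mf)(j).
\]
Given $x>0$, write $f=f_1+f_2$ with $f_2=f\,\one_{|f|>x/4}$. Then $|Mf_1|\le x/4$ and $|\E f_2|=|\E f_1|\le x/4$. So $|Mf|>x$ implies $|Mf_2-\E f_2|>x/2$. By Theorem~\ref{thm:expander} and~\eqref{eq:weak},
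\[
\Pr[\,|Mf|>x\,]\le\frac{4\lambda^2\,\E[f_2^2]}{x^2}\le\frac{48\lambda^2\Delta^3}{x^3}.
\]
This holds for every cell $S$. Hence, for uniformly random $j$, the set $G_j$ is $(dp,\Gamma)$-balanced with
\[
\Gamma=1+4d\lambda^{2/3}\Delta .
\]

\emph{Thinning adds little error.} The set $\tilde g_j$ contains exactly one vertex from each full bucket of $G_j$, and at most one from the last bucket. So every interval $Y$ of the list satisfies
\[
\bigl|\,|\tilde g_j\cap Y|-|Y|/d\,\bigr|\le2 .
\]
By Lemmas~\ref{lem:basic}(a) and~\ref{lem:alt}, membership in $S$ changes $O(1)$ times along each chain. Thus the classes whose representative lies in $S$ form $O(1)$ intervals of the list. Their union differs from $G_j\cap S$ only inside the classes that straddle $S$, and those classes also form $O(1)$ intervals. It follows that
\[
\Bigl|\,|\tilde g_j\cap S|-\frac{|G_j\cap S|}{d}\,\Bigr|=O\Bigl(1+\frac{\str(G_j,S)}{d}\Bigr).
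\]
Lemma~\ref{lem:straddle} gives $\|\str(G_j,S)\|=O(\Gamma)$. By~\eqref{eq:weak},
\[
\|\disc_p(\tilde g_j,S)\|=O(1+\Gamma/d)=O\bigl(1+\lambda^{2/3}\Delta\bigr).
\]

\emph{Pairing loses a constant factor.} Restricting $j$ to odd values or to even values at most doubles every probability, which gives the second assertion. The discrepancy of a new group, at density $2p$, is the sum of the discrepancies of its two halves. So a random new group is $(2p,\,c_0(1+\lambda^{2/3}\Delta))$-balanced, for a constant $c_0\ge1$ that depends only on $k$. Put $\Delta=2c_0$, and choose $d$ so large that $c_0\lambda^{2/3}\le1/2$. Then $c_0(1+\lambda^{2/3}\Delta)\le\Delta$, and the invariant is restored.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Consider a round with $N$ groups. Line~\ref{line:pool} performs at most $d^2N$ merges. If we choose one of them uniformly and order its two groups at random, then each group is uniformly distributed, because the expander is regular. By Lemmas~\ref{lem:merge} and~\ref{lem:invariant}, the average cost of these merges is $O(1+n/N)$. The same lemmas give the same average for the $N/2$ merges in Line~\ref{line:pair}.

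Since $N\le2n$, each round costs $O(n)$ queries on every twin-free $k$-tame input. Line~\ref{line:last} performs $O(1)$ merges, whose average cost is $O(n)$ for the same reason. There are at most $\lceil\log_2n\rceil$ rounds, so the total is $O(n\log n)$.
\end{proof}

\subsection{Consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Theorem~\ref{thm:alg} gives $\sD(\cX,n)=O(n\log n)$. By Lemma~\ref{lem:chains} and its transpose, the twin-free members of $\cX$ contain arbitrarily long ladders. So $\cX$ contains $\cH_n$ for every $n$, and the members of $\cH_n$ are twin-free. Theorem~\ref{thm:msz} now gives $\sQ(\cX,n)=\Omega(n\log n)$.
\end{proof}

\halfcor*

\begin{proof}
Consider three rows of a matrix of sign-rank at most two that agree in some column. Their vectors lie in an open half-plane, so one of them is a nonnegative combination of the other two. That row agrees with the other two in every column where they agree with each other.

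In each of $I_4$, $I_4^{\mathrm c}$ and $T_1^{\alpha\beta}$, the first three rows agree in some column, but each of them differs from both of the others in some column. So matrices of sign-rank at most two are $4$-tame, and Theorem~\ref{thm:alg} applies. The vectors $x_i=(i,1)$ and $y_j=(1,\frac12-j)$ show that $L_n$ has sign-rank at most two. The lower bound for $\cH_n$ follows from Theorem~\ref{thm:msz}.
\end{proof}

\section{Conclusions}\label{sec:conc}

For the twin-free members of a hereditary class of bipartite graphs, matchings and half graphs represent all possible unbounded classical complexities, and six families of obstructions decide which one occurs.

Several questions remain. We have not optimized the dependence on $k$, which is large because of Theorem~\ref{thm:atminas}, and we have not analyzed the running time. Theorem~\ref{thm:main}(ii) makes no claim about quantum algorithms. It would also be interesting to find the corresponding list of obstructions for graphs that are not bipartite. Finally, one can tell the algorithm the isomorphism type of the hidden graph. Theorem~\ref{thm:alg} still applies in that setting, but our lower bound for the flipped obstructions does not, and a different criterion may be needed.

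\end{document}
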